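# The Detection Boundary for a Break in a Single Conditional Quantile with Persistent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A break test for a quantile predictive regression gives evidence of instability only if it keeps its level when the quantile is stable but nonlinear. We find the smallest break that such a test can detect. The $p$ predictors follow a Gaussian autoregression with roots $1+c_i/n^\gamma$, $0\le\gamma\le1$. Under the null, the $\tau$-th conditional quantile is a time-invariant $s$-smooth function of the predictors, and the conditional density near it is bounded above and below. The conditional law may otherwise depend on time and on the past. The alternative is the linear model with i.i.d., possibly endogenous, errors and a break of fixed profile, bounded if $\gamma<1$. Tests may use the law of the predictors and, if $\gamma=1$, the break date. For $s<p$ the detection boundary is $n^{-(1-\gamma p/2)s/(s+p)}$ when $\gamma p<2$, and $\log\log n/\log n$ when $\gamma p\ge2$. For $p\ge3$ the second rate holds for every $s$. By contrast, stability of all conditional quantiles can be tested against the same alternatives at the rate $n^{-1/2}$.

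## 1. Introduction

Predictive regressions are usually fitted with highly persistent predictors. Inference that is robust to this persistence is available for the conditional mean (Phillips and Magdalinos, 2009; Kostakis et al., 2015) and for conditional quantiles (Lee, 2016). These methods presume a stable predictive relation. Katsouris (2023) asks how to test that presumption for quantiles. He distinguishes Hypothesis A, stability of one fixed quantile, from Hypothesis B, stability across quantiles, and studies tests of the first in the linear model.

A rejection is normally read as a change in the relation between response and predictors. However, a persistent predictor occupies different regions in different parts of the sample, so a stable nonlinear relation can resemble an unstable linear one. Suppose that the data really come from the linear model with a break. How large must the break be before every stable quantile function can be ruled out?

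We measure a break by the shift that it causes in the conditional quantile, so that the parametric rate is $n^{-1/2}$ at every degree of persistence. In the environment of Section 2, with Gaussian autoregressive predictors and smoothness $s<p$, the answer is

$$
r_n=\begin{cases}n^{-\left(1-\frac{\gamma p}{2}\right)\frac{s}{s+p}}, & \gamma p<2,\\[1mm] \dfrac{\log\log n}{\log n}, & \gamma p\ge2.\end{cases}\tag{1.1}
$$

The paper makes three contributions.

Firstly, we show that a model with a small break coincides exactly with a mixture of models whose $\tau$-th quantile is stable, until the predictors have returned too often to one small region. This gives the lower bound in (1.1). It applies to each linear alternative separately, including the Gaussian one.

Secondly, we construct tests that attain (1.1). They use the law of the predictors and, when $\gamma=1$, the break date. For $\gamma p<2$ the test has the correct level in every finite sample under the quantile restriction alone.

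Thirdly, we show that Hypothesis B can be tested against the same alternatives at the parametric rate, with no smoothness condition. With three predictors and $\gamma\in\{0.75,1\}$, the configurations in the Monte Carlo design of Katsouris (2023), Hypothesis A is therefore exponentially harder than Hypothesis B.

Throughout, limits are taken as $n\to\infty$, and $c,C$ are positive constants that do not depend on $n$ and may change from line to line. Tests may be randomized. Section 2 gives the model and hypotheses, Section 3 the tests and results, and Section 4 concludes. Proofs are in the Appendix.

### 1.1 Literature Review

Break tests for linear regression quantiles go back to Qu (2008) and Su and Xiao (2008). Katsouris (2023) treats mildly integrated and local-to-unity predictors. Hoga (2026) gives self-normalized tests that are valid for stationary and near-stationary predictors. All of these maintain linearity under the null.

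In nonparametric models, Vogt (2015) and Mohr and Neumeyer (2020) test for a change in the conditional mean with weakly dependent regressors. Dette et al. (2011) compare conditional quantile curves from independent samples. Kasparis (2008) and Wang and Phillips (2012) test functional form with integrated regressors. We know of no earlier detection boundary for a break in a single nonparametric quantile with persistent predictors.

Our proofs borrow several ideas. Bounding power through a mixture of null laws is classical (Kraft, 1955). Inverting exact sign tests follows Chernozhukov et al. (2009) and Coudin and Dufour (2009). The exponent $s/(s+p)$ is familiar from empirical processes indexed by sets with smooth boundaries (Dudley, 1982). Calibrating a post-break window against earlier windows follows Andrews (2003), and one complementary result uses moment matching as in Lepski et al. (1999). Lastly, each small region of the predictor space acts like a unit in a panel with fixed effects. Rosen (2012) shows how little a quantile restriction identifies in short panels.

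## 2. Econometric Environment and Testing Problem

### 2.1 Econometric Model and Assumptions

We observe $(y_t,x_t)\in\mathbb R\times\mathbb R^p$ for $1\le t\le n$, with natural filtration $\mathcal F_t$. Fix $\tau\in(0,1)$, $\gamma\in[0,1]$, $\iota\in(0,1/2)$ and positive constants $s,L,f_-,f_+$. Put $m=n^\gamma$.

**Assumption 1 (predictors).** We have $x_0=0$ and

$$x_t=\Phi x_{t-1}+v_t,\qquad \Phi=I_p+m^{-1}\operatorname{diag}(c_1,\dots,c_p),$$

where $v_t\sim N(0,\Sigma)$ is independent of $\mathcal F_{t-1}$ and $\Sigma$ is positive definite. The constants satisfy $-2<c_i<0$ if $\gamma=0$, $c_i<0$ if $0<\gamma<1$, and $c_i\le0$ if $\gamma=1$.

**Assumption 2 (the alternative $Q_n$).** Assumption 1 holds, and

$$y_t=\mu(x_{t-1})+\Delta_t+u_t,\qquad \mu(x)=\beta_0+\beta'x,\qquad \Delta_t=\delta_n\,b(x_{t-1}/\sqrt m)\,\mathbf 1\{t>\kappa\},$$

with $\delta_n>0$, $\|\beta\|\le L/2$ and $\kappa/n\in[\iota,1-\iota]$. In addition:

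(i) The pairs $(u_t,v_t)$ are i.i.d. with a continuous positive density $f(u,v)$, with $\mathbb Eu_t^2<\infty$ and $\mathbb P(u_t\le0)=\tau$.

(ii) The marginal density $f(u)=\int f(u,v)\,dv$ is bounded and Lipschitz, and $f_-<f<f_+$ on $[-2,2]$. Its distribution function is denoted by $F$.

(iii) The profile $b$ is continuous and nonzero almost everywhere. It is bounded if $\gamma<1$.

The errors $u_t$ and $v_t$ may be dependent. The profile $b\equiv1$ is an intercept break. When $\gamma=1$, a linear profile is a slope break of order $\delta_n/\sqrt n$.

### 2.2 Testing Hypotheses

Let $\bar s=\lceil s\rceil-1$. The class $\mathcal H(s,L)$ consists of the functions $g$ on $\mathbb R^p$ whose partial derivatives of orders $1,\dots,\bar s$ are bounded by $L$, and whose partial derivatives $Dg$ of order $\bar s$ satisfy

$$|Dg(x)-Dg(x')|\le L\|x-x'\|^{s-\bar s}\quad\text{for }\|x-x'\|\le1.$$

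The function $g$ need not be bounded, and $\mu$ belongs to the class.

**Testing Hypothesis A.** Let $\mathcal N^*$ be the set of all laws of the sample such that, for some $g\in\mathcal H(s,L)$,

$$\mathbb P\big(y_t\le g(x_{t-1})\mid\mathcal F_{t-1}\big)=\tau,\qquad 1\le t\le n.\tag{2.1}$$

Let $\mathcal N^A$ be the subset on which Assumption 1 holds and $y_t-g(x_{t-1})$ has a conditional density between $f_-$ and $f_+$ on $[-1,1]$.

Hypothesis A concerns one quantile only. Other features of the conditional law may change and may depend on the past. In particular, unlike Katsouris (2023), we do not require the conditional densities to form a stationary sequence.

**Testing Hypothesis B.** Let $\mathcal N^B$ be the set of laws satisfying Assumption 1 under which the conditional distribution function of $y_t$ given $\mathcal F_{t-1}$ is $G(\cdot\mid x_{t-1})$, for some time-invariant kernel $G$.

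## 3. Testing for a structural break at a fixed quantile level

### 3.1 Preliminary Setting

Given $\mathcal F_t$, the vector $x_{t+k}$ is Gaussian with covariance of order $(k\wedge m)I_p$. Its density is therefore at most $Ca_k$, where $a_k=(k\wedge m)^{-p/2}$. The expected number of returns to a unit cube is at most a multiple of

$$\lambda_n:=\sum_{k=1}^na_k\asymp\begin{cases}n^{1-\gamma p/2},&\gamma p<2,\\ \log n,&(\gamma,p)=(1,2),\\ 1,&\text{otherwise.}\end{cases}\tag{3.1}$$

Call the sets $\rho\,(\ell+(-1,1)^p)$, $\ell\in\mathbb Z^p$, the *$\rho$-cubes*. Let $K_n(\rho)$ be the largest number of the points $x_0,\dots,x_{n-1}$ in one $\rho$-cube.

**Lemma 1.** Let Assumption 1 hold.

(i) $K_n(r_n^{1/s})=O_{\mathbb P}(1/r_n)$, provided that $s<2$ when $(\gamma,p)=(1,2)$.

(ii) If $\gamma p\ge2$, then $K_n(1)\le C\log^2n$ with probability tending to one.

Fix a smooth function $\phi\ge0$, supported in $(-1,1)^p$, with $\sum_\ell\phi(x-\ell)=1$. The next result is the main step of the paper.

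**Proposition 1 (a break as a mixture of stable models).** Under Assumption 2 there is $\omega_0>0$ with the following property. Let $\rho\in(0,1]$, $\omega\in(0,\omega_0]$ and $K\ge2$, and put

$$w=\omega/K,\qquad g_\zeta(x)=\mu(x)+w\sum_\ell\zeta_\ell\,\phi(x/\rho-\ell),\qquad \zeta\in\{-1,1\}^{\mathbb Z^p}.$$

Let $\sigma$ be the first $t$ at which $|\Delta_t|>\omega w$ or some $\rho$-cube contains more than $K$ of $x_0,\dots,x_{t-1}$. Then there are laws $P_\zeta$ such that:

(i) $P_\zeta$ satisfies Assumption 1, and (2.1) with $g=g_\zeta$.

(ii) For $t<\sigma$, the conditional law of $(y_t,v_t)$ under $P_\zeta$ has density $1+H_t$ with respect to that under $Q_n$, where $|\partial_y^jH_t|\le C_j\,\omega K^j$ for all $j\ge0$. For $t\ge\sigma$, the pair $(y_t-g_\zeta(x_{t-1}),v_t)$ has conditional density $f(u,v)$.

(iii) If the $\zeta_\ell$ are independent fair signs, the mixture $\mathbb E_\zeta P_\zeta$ coincides with $Q_n$ on the event $\{\sigma>n\}$.

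**Remark 1.** An observer who knows that the quantile lies at one of two nearby points has a predictive quantile between them. Its position can be moved by adjusting the mass that the two candidate models place between those points. In our construction, an observation near the quantile pulls the observer's posterior back towards balance. Any other observation moves it by $O(1/K)$. The observer thus stays undecided for $K$ visits, whatever the data.

### 3.2 Test Statistics

Put $\kappa_-=\kappa_+=\kappa$ if $\gamma=1$. If $\gamma<1$, put $\kappa_-=\lfloor\iota n\rfloor$ and $\kappa_+=\lceil(1-\iota)n\rceil$, so that the date is not used. For a small constant $\eta>0$, let $\mathcal B$ be the family of grid cubes of side $\eta\sqrt m$ contained in $[-\sqrt m/\eta,\sqrt m/\eta]^p$. Its size does not depend on $n$. The nominal level is $\alpha$.

#### 3.2.1 The balanced sign test ($\gamma p<2$)

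Fix $B\in\mathcal B$ and put $\alpha'=\alpha/|\mathcal B|$. Divide $B$ into $V\asymp m^{p/2}$ congruent cells with side of constant order. Take them small enough that functions in $\mathcal H(s,2L)$ oscillate by at most $1/2$ on each cell. Let $q(x'\mid x)$ be the transition density in Assumption 1, and let $\varpi>0$ be a constant lower bound for it when $x$ and $x'$ share a cell.

Draw independent uniform variables $U_t$. An even index $t$ is a *candidate* for a cell if $x_{t-2}$ and $x_{t-1}$ both lie in that cell and $U_t\le\varpi/q(x_{t-1}\mid x_{t-2})$. In each cell keep the first $J=\lfloor c_0\lambda_n\rfloor$ candidates with $t\le\kappa_-$, called early, and the first $J$ with $t>\kappa_+$, called late. Here $c_0$ is a small constant. Put $N=VJ$ and

$$D(g)=\sum_{\text{early}}\mathbf 1\{y_t\le g(x_{t-1})\}-\sum_{\text{late}}\mathbf 1\{y_t\le g(x_{t-1})\}.$$

Let $\mathcal C$ be the set of $g\in\mathcal H(s,L)$ for which, in every cell, the early average of $\mathbf 1\{y_t\le g(x_{t-1})\}$ is within $\sqrt{\log(4V/\alpha')/(2J)}$ of $\tau$. The test rejects if $J\ge1$ and, for some $B$, all quotas are filled and

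$$|D(g)|>\sqrt{N\log(4/\alpha')}\qquad\text{for every }g\in\mathcal C.$$

#### 3.2.2 The run test ($\gamma p\ge2$)

Let $\hat\mu$ be the linear quantile regression fit on the first $t^*=\lfloor\iota n/2\rfloor$ observations. Fix a large integer $R$, and let $T=\lfloor c_1n\rfloor$ with $c_1\le\iota/(16R)$ small. Window $j$ consists of $T$ consecutive times starting at $t_j$, where $t_0=\kappa_+$ and $t_j=\kappa_-+2jT$ for $j<0$.

Let $k=\lfloor c_2\log n/\log\log n\rfloor$ with $c_2$ small. Write $\operatorname{av}_j$ for the average over the times $t=t_j,t_j+2k,t_j+4k,\dots$ in window $j$, and define

$$S_j=\max_{B\in\mathcal B}\Big|\operatorname{av}_j\ \mathbf 1\{x_t\in B\}\big(\tau-\mathbf 1\{y_{t+1}\le\hat\mu(x_t)\}\big)\Big|.$$

We also count runs of $k$ residuals of the same sign at almost the same predictor value. Let $O_t$ be the ball of radius $k^{-1/(s\wedge1)}$ about $x_t$. Choose $\bar v\asymp\sqrt{\log k}$ with $\mathbb P(\|v_t\|>\bar v)\le1/k$. Put $e_i=\mathbf 1\{y_{t+2i+1}\le\hat\mu(x_{t+2i})\}$ and

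$$W_t=\mathbf 1\{\|x_t\|\le\sqrt m\log n\}\prod_{i=0}^{k-1}\mathbf 1\{\|v_{t+2i+1}\|\le\bar v\}\prod_{i=1}^{k-1}\frac{\mathbf 1\{x_{t+2i}\in O_t\}}{\int_{O_t}q(x\mid x_{t+2i-1})\,dx},$$

$$Z_t=W_t\left[\prod_{i=0}^{k-1}\frac{e_i}{\tau}+\prod_{i=0}^{k-1}\frac{1-e_i}{1-\tau}\right].$$

For a large constant $C_0$, the test rejects if the slope of $\hat\mu$ has norm at most $L$ and

$$\max_{-R\le j\le-1}\operatorname{av}_jZ_t\le3,\qquad S_0>C_0/k.$$

The first inequality certifies that the quantile was, on average, within $O(1/k)$ of the fitted line. The second shows that it no longer is.

### 3.3 Asymptotic Theory

**Theorem 1.** Let $Q_n$ satisfy Assumption 2. Suppose either that $s<p$, or that $p\ge3$ and $\gamma p\ge2$.

(i) If $\delta_n=o(r_n)$, every sequence of tests $\varphi_n$ satisfies

$$\mathbb E_{Q_n}\varphi_n\le\sup_{P\in\mathcal N^A}\mathbb E_P\varphi_n+o(1).$$

(ii) For all $\alpha,\varepsilon\in(0,1)$, the constants in Section 3.2 and a constant $C$ can be chosen so that the corresponding test satisfies

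$$\limsup_n\sup_{P\in\mathcal N^A}\mathbb E_P\varphi_n\le\alpha,\qquad \liminf_n\mathbb E_{Q_n}\varphi_n\ge1-\varepsilon\quad\text{whenever }\delta_n\ge Cr_n.$$

If $\gamma p<2$, the test has level $\alpha$ on all of $\mathcal N^*$ for every $n$.

If $\gamma p<2$ and $s=p$, then (i) remains true, and (ii) holds with $r_n\log n$ in place of $r_n$.

**Remark 2.** Part (i) applies even to tests that know $Q_n$ completely. For one local-to-unity predictor and a Lipschitz null, the smallest detectable slope break is $n^{-3/4}$ up to a logarithm, compared with the parametric order $n^{-1}$. For two or more such predictors it is of exact order $n^{-1/2}\log\log n/\log n$.

The difficulty disappears when the null restricts all quantiles.

**Proposition 2.** Let $Q_n$ satisfy Assumption 2. For all $p$, $\gamma$ and $\alpha,\varepsilon\in(0,1)$, there are a constant $C$ and tests with uniform asymptotic level $\alpha$ on $\mathcal N^B$ whose limiting power is at least $1-\varepsilon$ when $\delta_n\ge C/\sqrt n$. They use the date only if $\gamma=1$.

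The least favourable laws in Theorem 1 have rapidly varying densities and depend on the distant past. Neither feature is needed for some logarithmic barrier to appear.

**Proposition 3.** Let $\gamma p\ge2$ and fix an integer $j\ge2$.

(i) Let the errors in Assumption 2 be jointly Gaussian, and let $\delta_n=o((\log n)^{-4j-6})$. For every $s$, the conclusion of Theorem 1(i) holds with $\mathcal N^A$ restricted to laws whose conditional densities are within $1/\log n$, in $C^j$ norm, of translates of $f$.

(ii) Consider models with exogenous predictors satisfying Assumption 1, and conditionally independent responses with distribution functions $G_1(y\mid x)$ up to time $\kappa$ and $G_2(y\mid x)$ afterwards. There are two families of such models, with derivatives in $(x,y)$ up to order $j$ uniformly bounded, as follows. In the first, the $\tau$-th quantile function does not change. In the second, it nowhere rises, and it falls by at least $c(\log n)^{-2j-2}$ on half of every unit lattice cube. A mixture of the first family and a mixture of the second have total variation distance $o(1)$.

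## 4. Conclusion

In the model studied here, the detectability of a break in one conditional quantile is governed by how often the predictors return to the same place. For $s<p$ the boundary is polynomial when $\gamma p<2$ and logarithmic otherwise. A small break found by a linear quantile test is therefore evidence about that quantile only under further assumptions on functional form or on the rest of the conditional law.

Our tests are designed to attain the boundary, and we make no claim about their power in small samples. We have not determined the exact boundary for $s\ge p$ in the recurrent cases $\gamma p<2$ and $(\gamma,p)=(1,2)$. Nor have we determined the cost of an unknown date when $\gamma=1$.

## 5. Appendix

### 5.1 Proofs of the main results

Call $B\in\mathcal B$ *active* if $|b(x/\sqrt m)|\ge\eta$ throughout $B$. By continuity, the break has constant sign on an active cube. For $t\ge\iota n$, the vector $x_t/\sqrt m$ is centred Gaussian with covariance of order $I_p$. Assumption 2(iii) therefore gives

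$$\lim_{\eta\to0}\ \limsup_n\ \max_{\iota n\le t\le n}\mathbb P(x_t\text{ lies in no active cube})=0.\tag{5.1}$$

Lemmas 2 and 3 are stated and proved in Section 5.2.

#### 5.1.1 Proof of Proposition 1

Write $u=y_t-\mu(x_{t-1})-\Delta_t$ and $\phi_\ell=\phi(x_{t-1}/\rho-\ell)$. Choose a closed ball $\mathcal V$ such that $\int_{\mathcal V}f(u,v)\,dv\ge0.9f(u)$ for all $u$ near zero. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$.

Split $\mathbb Z^p$ into its $2^p$ classes modulo 2. Cubes in one class are disjoint. We introduce the signs one class at a time, changing only the conditional laws at times $t<\sigma$.

The induction hypothesis is as follows. Given the past and the signs introduced so far, the conditional law $P$ of $(u,v)$ has $v$-marginal $N(0,\Sigma)$. Its density relative to $f(u,v)$ satisfies the bounds in (ii). Finally,

$$P(u\le z)=\tau,\qquad z=\sum_{\ell\text{ introduced}}\phi_\ell\,(\zeta_\ell w-\Delta_t).$$

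Initially this holds for the conditional law under $Q_n$, with $z=0$.

*Step 1: splitting one conditional law.* Give each cube of the next class a state $\pi$, initially $1/2$. If $\phi_\ell=0$ for all $\ell$ in this class, leave $P$ unchanged. Otherwise let $\ell$ be the unique index in the class with $\phi_\ell>0$, and let $\pi$ be its current state. Step 2 shows that $\pi\in[1/4,3/4]$. Put

$$z_\pm=z+\phi_\ell(\pm w-\Delta_t),\qquad \xi_-=P(z_-<u\le z),\qquad \xi_+=P(z<u\le z_+),$$

$$\pi^*=\frac{\xi_-}{\xi_-+\xi_+},\qquad \vartheta=\frac{\xi_-+\xi_+}{P(z_-<u\le z_+,\ v\in\mathcal V)}.$$

We have $|z_\pm|\le2w$, so $\chi(Ku)=1$ on $[z_-,z_+]$. The two intervals have lengths $\phi_\ell w(1+O(\omega))$, and the density of $u$ on them is $f(0)(1+O(\omega))$. Hence, for small $\omega_0$,

$$|\pi^*-\tfrac12|\le C_1\omega,\qquad 1\le\vartheta\le\tfrac32,\tag{5.2}$$

with a constant $C_1\ge1$. Define

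$$h(u,v)=\mathbf 1\{v\in\mathcal V\}\big[A\,\chi(Ku)+A_-\,\chi(u+2)+A_+(v)\,\chi(u-2)\big],\qquad A=\vartheta\,\frac{\pi^*-\pi}{\pi(1-\pi)}.$$

Choose $A_-$ so that $\mathbb E_P[h;u\le z_-]=-\xi_-/\pi$. Then choose $A_+(v)$ so that $\mathbb E_P[h\mid v]=0$. The density of $P$ is bounded above and below on $[-3,3]\times\mathcal V$, so

$$|A_-|+\sup_{v\in\mathcal V}|A_+(v)|\le C(w+|A|/K).\tag{5.3}$$

The choice of $A$ gives $\mathbb E_P[h;z_-<u\le z_+]=\xi_-/\pi-\xi_+/(1-\pi)$. Thus $\mathbb E_P[h;u\le z_+]=-\xi_+/(1-\pi)$.

The new conditional laws, for $\zeta_\ell=1$ and $\zeta_\ell=-1$ respectively, are

$$P_+=\big(1+(1-\pi)h\big)P,\qquad P_-=(1-\pi h)P.$$

Both have the $v$-marginal of $P$. Also $P_+(u\le z_+)=\tau+\xi_+-\xi_+=\tau$ and $P_-(u\le z_-)=\tau-\xi_-+\xi_-=\tau$. After observing $(u,v)$, update the state of this cube to

$$\pi'=\pi+\pi(1-\pi)h(u,v).\tag{5.4}$$

The states depend on the data and on the earlier classes of signs, but not on the signs of the current class.

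*Step 2: the states stay balanced on every sample path.* Put $d=\max\{|\pi-\frac12|,3C_1\omega\}$, and define $d'$ likewise from $\pi'$. Suppose that $\pi\in[1/4,3/4]$. Then $|A|\le Cd$ and $w\le d/K$.

If $|u|\le1/K$, then $\pi'=\pi+\theta(\pi^*-\pi)$ for some $\theta\in[0,3/2]$. For $\theta\le1$ this is a convex combination of $\pi$ and $\pi^*$. For $\theta>1$, (5.2) gives $|\pi'-\frac12|\le d/2+\frac32C_1\omega\le d$. In both cases $d'\le d$.

If $|u|>1/K$, then (5.3) gives $d'\le(1+C/K)d$.

Each state is updated at most $K$ times before $\sigma$. Hence $d\le3e^CC_1\omega$ throughout, and $\pi$ stays in $[1/4,3/4]$ if $\omega_0$ is small. It follows that $|\partial_u^jh|\le C_j\omega K^j$. So $P_\pm$ are probability measures, and the induction hypothesis holds again with larger constants. There are only $2^p$ stages, so a single $\omega_0$ suffices.

After the last stage, the conditional quantile of $y_t$ is $\mu(x_{t-1})+\Delta_t+z=g_\zeta(x_{t-1})$, because $\sum_\ell\phi_\ell=1$. For $t\ge\sigma$, define the conditional law as in (ii). This proves (i) and (ii).

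*Step 3: the mixture.* By (5.4),

$$\frac{dP_+}{dP}=\frac{\pi'}{\pi},\qquad \frac{dP_-}{dP}=\frac{1-\pi'}{1-\pi}.$$

On $\{\sigma>n\}$, the likelihood ratio of one stage to the preceding stage therefore telescopes to

$$\prod_{\ell\text{ in the class}}\big[1+\zeta_\ell(2\pi_\ell-1)\big],$$

where $\pi_\ell$ is the final state of cube $\ell$. Only finitely many factors differ from one. The average of this product over the signs of the class is one. Averaging over the classes in reverse order proves (iii). ∎

#### 5.1.2 Proof of Theorem 1(i)

Choose $\omega\to0$ slowly enough that $\delta_n\le\omega^4r_n$. Apply Proposition 1 with $\rho=r_n^{1/s}$ and $K=\lceil1/(\omega r_n)\rceil$, so that $w\asymp\omega^2r_n$.

The Hölder norm of $g_\zeta-\mu$ is at most $Cw/\rho^s=O(\omega^2)$. Together with parts (i) and (ii) of the proposition, this shows that every $P_\zeta$ lies in $\mathcal N^A$ for large $n$.

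We have $\max_t|b(x_t/\sqrt m)|=O_{\mathbb P}(1)$. This follows from boundedness of $b$ if $\gamma<1$, and from $\max_t\|x_t\|=O_{\mathbb P}(\sqrt n)$ if $\gamma=1$. Hence $\max_t|\Delta_t|=o_{\mathbb P}(\omega w)$, and Lemma 1(i) gives $Q_n(\sigma\le n)\to0$. By part (iii),

$$\mathbb E_{Q_n}\varphi_n\le\mathbb E_\zeta\mathbb E_{P_\zeta}\varphi_n+Q_n(\sigma\le n).$$

This proves the claim, including the case $\gamma p<2$, $s=p$. ∎

#### 5.1.3 Proof of Theorem 1(ii) when $\gamma p<2$

We use optional skipping. If each observation is assigned to a slot of an array before it is revealed, and its conditional law depends only on that slot, then the array has independent entries. Unfilled slots are completed by independent draws.

*Level.* Let (2.1) hold for $g$. Whether observation $t$ is kept, and in which slot, is determined by $\mathcal F_{t-1}$ and the uniform variables. The kept indicators $\mathbf 1\{y_t\le g(x_{t-1})\}$ thus form an array of independent Bernoulli($\tau$) variables.

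By Hoeffding's inequality, the probability that the quotas are filled and $g\notin\mathcal C$ is at most $\alpha'/2$. The same bound holds for the probability that they are filled and $|D(g)|$ exceeds the threshold. Summing over $\mathcal B$ gives level $\alpha$ on $\mathcal N^*$.

*Power.* Under $Q_n$, if $x_{t-2}$ lies in a given cell, an even $t$ is a candidate with conditional probability $\varpi$ times the volume of the cell. By Lemma 2 and (5.8), we can choose $\eta$ and $c_0$ so that some active cube has all quotas filled with probability at least $1-\varepsilon/2$. Since $\mathcal B$ has fixed size, it suffices to analyse one active cube $B$. Assume that the break is at least $d=\min(\eta\delta_n,1)$ on $B$. The negative case is symmetric.

Given $\mathcal F_{t-2}$ and that $t$ is kept, $x_{t-1}$ is uniform on its cell and $u_t$ is independent of it. Only even indices are used, so the kept pairs $(x_{t-1},u_t)$ form an independent array, with the same laws on the early and late sides.

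With probability tending to one, every $g\in\mathcal C$ satisfies $|g-\mu|\le1$ on $B$. Indeed, if $g-\mu>1$ somewhere, then $g-\mu>1/2$ on a whole cell. The early average in that cell is then at least the average of $\mathbf 1\{u_t\le1/2\}$. These averages converge to $F(1/2)>\tau$ uniformly over cells, because $J$ grows polynomially. The case $g-\mu<-1$ is the same.

For $z=g-\mu$ with $|z|\le1$,

$$D(g)\ge\sum_{\text{early}}\mathbf 1\{u_t\le z(x_{t-1})\}-\sum_{\text{late}}\mathbf 1\{u_t\le z(x_{t-1})-d\}.\tag{5.5}$$

For fixed $z$ the right side has mean at least $f_-Nd$. We bound the fluctuation of each sum uniformly over $\mathcal Z=\{z\in\mathcal H(s,2L):|z|\le2\text{ on }B\}$.

Apply the entropy bound for Hölder balls (van der Vaart and Wellner, 1996, Theorem 2.7.1) on each cell. It gives a $2^{-j}$-net of $\mathcal Z$ in the supremum norm with log-cardinality at most $E_j=CV2^{jp/s}$. Let $z_j$ be a nearest net point to $z$, and choose $j^*$ with $2^{-j^*}\asymp r_n$.

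The indicator for $z$ lies between those for $z_{j^*}\pm2^{-j^*}$, whose means differ from its own by $O(r_n)$. Chain along the functions $z_j\pm2^{-j}$. Each link is a sum of $N$ independent bounded terms with total variance at most $CN2^{-j}$. By Bernstein's inequality, the expected maximal fluctuation is at most

$$CNr_n+C\sum_{j=0}^{j^*}\Big(\sqrt{N2^{-j}E_j}+E_j\Big).$$

Now $N\asymp V\lambda_n$ and $\lambda_n\asymp r_n^{-1-p/s}$. The bound is therefore $O(Nr_n)$ for $s<p$, and $O(Nr_n\log n)$ for $s=p$. In both cases $\sqrt N=O(Nr_n)$. By (5.5), when $C$ is large, $D(g)$ exceeds the threshold for all $g\in\mathcal C$, outside an event of arbitrarily small probability. ∎

#### 5.1.4 Proof of Theorem 1(ii) when $\gamma p\ge2$

Here $\gamma>0$, so $\|\Phi^2-I_p\|\sqrt m\log n\to0$. If $W_t\ne0$, each mean $\Phi x_{t+2i-1}$ lies within $\bar v+2$ of $x_t$ for large $n$. Each denominator in $W_t$ is then at least $k^{-C}$. Hence $0\le Z_t\le k^{Ck}\le n^{1/4}$ for small $c_2$.

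Since $Z_t$ is $\mathcal F_{t+2k-1}$-measurable, Chebyshev's inequality for martingales gives

$$\operatorname{av}_jZ_t=\operatorname{av}_j\mathbb E[Z_t\mid\mathcal F_t]+o_{\mathbb P}(1),\tag{5.6}$$

uniformly over laws satisfying Assumption 1. Likewise, replacing each residual sign in $S_j$ by its conditional mean changes $S_j$ by $O_{\mathbb P}(\sqrt{k/n})$. Also $\max_t\|x_t\|\le\sqrt m\log n$ with probability tending to one.

*Level.* Let $P\in\mathcal N^A$, and suppose that the slope of $\hat\mu$ has norm at most $L$. Put $\psi(x)=|g(x)-\hat\mu(x)|\wedge1$ and $A_j=\operatorname{av}_j\psi(x_t)$.

Suppose that $g(x_t)\ge\hat\mu(x_t)$. On $O_t$ we have $g-\hat\mu\ge\psi(x_t)-C/k$. When $x_{t+2i}\in O_t$, the density bounds therefore give

$$\mathbb P\big(e_i=0,\ \|v_{t+2i+1}\|\le\bar v\mid\mathcal F_{t+2i}\big)\ge1-\tau+f_-\psi(x_t)-C/k.$$

The $i$-th ratio in $W_t$ has conditional mean one given $\mathcal F_{t+2i-1}$. Condition successively and use $(1+a)^k\ge1+ka$. On $\{\|x_t\|\le\sqrt m\log n\}$ this yields

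$$\mathbb E[Z_t\mid\mathcal F_t]\ge kf_-\psi(x_t)-C_2.$$

If $g(x_t)<\hat\mu(x_t)$, the other product in $Z_t$ gives the same bound.

Put $a=(C_2+4)/(kf_-)$. By (5.6), outside an event of probability $o(1)$, the inequality $\operatorname{av}_jZ_t\le3$ implies $A_j\le a$. On the other hand,

$$S_0\le(f_+\vee1)A_0+O_{\mathbb P}(\sqrt{k/n}).$$

Take $C_0=2(f_+\vee1)(C_2+4)/f_-$. Outside an event of probability $o(1)$, rejection then implies $A_0>a\ge\max_{-R\le j\le-1}A_j$. Lemma 3 bounds the limiting probability of this event by $\alpha$, if $R$ is large and $c_1$ is then taken small. All bounds are uniform over $\mathcal N^A$.

*Power.* The first $t^*$ observations follow the stable linear model. By Lee (2016, Theorem 2.1), the errors of the fitted intercept and slope are $O_{\mathbb P}(n^{-1/2})$ and $O_{\mathbb P}((nm)^{-1/2})$. Thus

$$\sup_x\frac{|\hat\mu(x)-\mu(x)|}{1+\|x\|/\sqrt m}=O_{\mathbb P}(n^{-1/2}).\tag{5.7}$$

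In the windows before the break, successive conditioning gives

$$\mathbb E[Z_t\mid\mathcal F_t]\le2\big(1+O_{\mathbb P}(n^{-1/2}\log n)\big)^k=2+o_{\mathbb P}(1),$$

uniformly in $t$. So the slope condition and the run condition hold with probability tending to one.

By (5.1) and Markov's inequality, for small $\eta$ at least half of the sampled times in window 0 have $x_t$ in an active cube, with probability at least $1-\varepsilon/2$. One active cube then receives a share of at least $1/(2|\mathcal B|)$. On this event, (5.7) gives

$$S_0\ge c\min(\delta_n,1)-O_{\mathbb P}(\sqrt{k/n}).$$

Since $1/k\asymp r_n$, this exceeds $C_0/k$ when $\delta_n\ge Cr_n$ with $C$ large. ∎

#### 5.1.5 Proof of Proposition 2

Compute $S_j$ with $k=1$, and put $a=C_3/\sqrt n$. Reject if $S_0>3a$ and $S_j\le a$ for $-R\le j\le-1$.

Under $\mathcal N^B$, let $A_j$ be $S_j$ with $\mathbf 1\{y_{t+1}\le\hat\mu(x_t)\}$ replaced by $G(\hat\mu(x_t)\mid x_t)$. Then $S_j-A_j=O_{\mathbb P}(n^{-1/2})$ uniformly over $\mathcal N^B$. For large $C_3$, rejection implies $A_0>2a\ge\max_{-R\le j\le-1}A_j$, outside an event of arbitrarily small probability. Lemma 3 gives the level.

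Under $Q_n$, (5.7) holds for every $p$ and $\gamma$, and gives $S_j=O_{\mathbb P}(n^{-1/2})$ for $j<0$. The lower bound on $S_0$ in Section 5.1.4 applies with $k=1$. Choosing $C_3$ large and then $C$ large gives the power. ∎

#### 5.1.6 Proof of Proposition 3

Let $K=\lceil C\log^2n\rceil$, with $C$ as in Lemma 1(ii).

(i) Apply Proposition 1 with $\rho=1$ and $\omega=K^{-j-1}$. Then $\omega w=K^{-2j-3}$, so $Q_n(\sigma\le n)\to0$. The functions $H_t$ vanish outside $[-3,3]\times\mathcal V$, and they and their first $j$ derivatives in $y$ are $O(1/K)$. The rest of Section 5.1.2 is unchanged.

(ii) For each unit lattice cube $\ell$, take smooth functions $\phi_\ell$ and $\tilde\phi_\ell$ with values in $[0,1]$, supported inside it and obtained by translation from one pair. Let $\phi_\ell=1$ on the support of $\tilde\phi_\ell$, and $\tilde\phi_\ell=1$ on half of the cube. Let $\chi$ be smooth, compactly supported in $(0,1)$ and equal to one near $\tau$.

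Write $z$ for the standard normal distribution function evaluated at $y$. For a small constant $c$, integers $M_\ell\in[0,K+1]$ and $x$ in cube $\ell$, put

$$G_1=z+c\,\chi(z)\phi_\ell(x)\frac{M_\ell}{K+1},\qquad G_2=G_1+K^{-j-1}\chi(z)\tilde\phi_\ell(x)\sin^2\!\Big(\frac{\pi(K+1)(\tau-z)}{2c}\Big).$$

For large $n$, both have $z$-derivatives in $[1/2,3/2]$ and the stated smoothness. At the $\tau$-th quantile of $G_1$,

$$G_2=\tau+K^{-j-1}\tilde\phi_\ell(x)\sin^2(\pi M_\ell/2).$$

Taking all $M_\ell$ even gives the first family, and taking all odd gives the second.

Draw the $M_\ell$ independently from the Binomial($K+1,1/2$) law, conditioned on the relevant parity. The two priors have the same first $K$ moments, because $\sum_i(-1)^i\binom{K+1}{i}i^l=0$ for $l\le K$. Given a predictor path with $K_n(1)\le K$, the likelihood is a polynomial of degree at most $K$ in each $M_\ell$. The two mixtures therefore coincide on that event, whose probability tends to one. ∎

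### 5.2 Auxiliary results on the predictor path

Let $Y_i\ge0$ be adapted, with conditional means $\bar Y_i$ and conditional second moments at most $\Gamma\bar Y_i$. From $e^{-y}\le1-y+y^2/2$ we obtain

$$\mathbb P\Big(\sum Y_i\le\tfrac12\sum\bar Y_i-\Gamma a\Big)\le e^{-a}.\tag{5.8}$$

If $Y_i\le1$, then $e^y\le1+2y$ on $[0,1]$ gives

$$\mathbb P\Big(\sum Y_i\ge2\sum\bar Y_i+a\Big)\le e^{-a}.\tag{5.9}$$

We take $a=C\log n$, which permits union bounds over polynomially many sets.

For $(\gamma,p)=(1,1)$ it suffices to treat the random walk. Indeed, the Kullback–Leibler divergence of the predictor law $\mathbb P$ from the random walk law $\mathbb P_0$ is at most $Cn^{-2}\sum_t\mathbb Ex_t^2=O(1)$. Hence $\mathbb P(E)\le C/\log(1/\mathbb P_0(E))$ for every event $E$.

Under $\mathbb P_0$ we write $x_t=X(t)$ for a Brownian motion $X$. Brownian local time is continuous in space, compactly supported, and almost surely positive at the starting point (Revuz and Yor, 1999, Chapter VI).

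**Proof of Lemma 1.** If a $\rho$-cube is visited $N$ times, then $\binom N{j+1}$ counts increasing tuples of visit times. Each point lies in at most $2^p$ cubes. The transition density bound therefore gives, for $K\ge j+1$,

$$\mathbb P(K_n(\rho)\ge K)\le\frac{2^pn}{\binom K{j+1}}\sum_{k_1+\dots+k_j\le n}\ \prod_{i=1}^jC\rho^pa_{k_i}.\tag{5.10}$$

Suppose that $\gamma p\ge2$. For $\rho=r_n^{1/s}$, the hypotheses and (3.1) give $C\rho^p\lambda_n\le(\log n)^{-c}$. Take $K=j+1$ to be a large multiple of $\log n/\log\log n$. This proves (i) in this case.

For (ii), take $\rho=1$ and $j=\lceil2\log n\rceil$, and use $\binom K{j+1}\ge(K/2j)^j$. The bound becomes $2^pn(Cj\lambda_n/K)^j$. It tends to zero when $K$ is a large multiple of $\log^2n$.

Suppose next that $\gamma p<2$ and $\gamma<1$, and take the same $j$. Then

$$\sum_{k_1+\dots+k_j\le n}\prod_ia_{k_i}\le e^j\Big(\sum_{k\le n}a_ke^{-kj/n}\Big)^j\le e^j\Big(\sum_{k\le m}k^{-p/2}+\frac{n}{j\,m^{p/2}}\Big)^j\le\Big(\frac{C\lambda_n}{j}\Big)^j.$$

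The last step uses $\sum_{k\le m}k^{-p/2}=O(n^{-c}\lambda_n)$. Since $\rho^p\lambda_n\asymp1/r_n$, the bound (5.10) tends to zero when $K$ is a large multiple of $1/r_n$.

Finally let $(\gamma,p)=(1,1)$. If $x_t$ lies in a unit interval, then during $[t,t+1]$ the process $X$ spends conditional expected time at least $c$ within distance one of that interval. By (5.8), the largest number of visits to a unit interval is at most a multiple of the maximal local time plus $C\log n$. This is $O_{\mathbb P}(\sqrt n)$.

Summing the Gaussian transition density over unit intervals gives $\sum_t\mathbb P(x_t\in I\mid\mathcal F_{t-1})=O_{\mathbb P}(\rho\sqrt n)$, uniformly over $\rho$-cubes $I$. Now (5.9) completes the proof, since $\rho\sqrt n\asymp1/r_n$. ∎

**Lemma 2.** Let $\gamma p<2$ and $\varepsilon>0$. There are $\eta,c>0$ such that, for large $n$, the following holds with probability at least $1-\varepsilon$. Every cell of some active cube contains $x_t$ for at least $c\lambda_n$ even times $t\le\kappa_--2$, and for at least $c\lambda_n$ even times $t\in[\kappa_+,n-2]$.

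*Proof.* Let $\gamma<1$, and fix an active cube, which exists for small $\eta$. Divide each of the two time ranges into epochs of length $4\lceil m\rceil$. By Markov's inequality, with probability at least $1-\varepsilon/2$, half of the epochs in each range start within $C\sqrt m$ of the origin.

For a given cell, let $Y_i$ count its even visit times in the second half of epoch $i$. For the epochs just described, the Gaussian transition density gives $\bar Y_i\ge cm^{1-p/2}$. By the Markov property, (5.8) applies with

$$\Gamma=1+C\sum_{k\le4\lceil m\rceil}a_k=O(n^{-c}\lambda_n).$$

The number of epochs is of order $n/m$, so the claim follows.

Let $(\gamma,p)=(1,1)$. Run $X$ forwards and backwards from time $\kappa$, for time $\iota n/2$. With probability arbitrarily close to one, both local times exceed $c\sqrt n$ within distance $\eta\sqrt n$ of $x_\kappa$, if $c$ and $\eta$ are small. By (5.1), the cube containing $x_\kappa$ is also active with probability close to one.

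For a cell $I$ of this cube, the Markov property gives

$$\mathbb P\big(X(t+2)\in I\mid X(t)\big)\ge c\,\mathbb E\Big[\int_t^{t+2}\mathbf 1\{X(u)\in I\}\,du\ \Big|\ X(t)\Big].$$

Apply (5.9) to the halved occupation times and (5.8) to the visit indicators, simultaneously for all cells of all cubes. This gives at least $c\sqrt n$ even visits on each side. ∎

**Lemma 3.** Let Assumption 1 hold. Let $A_j$ be obtained by applying one $\mathcal F_{t^*}$-measurable functional to the predictor path in window $j$. Uniformly over the functional and over $a\in\mathbb R$,

$$\mathbb P\Big(A_0>a\ge\max_{-R\le j\le-1}A_j\Big)\le\frac1{R+1}+\frac{CRT}{n}+o(1),$$

where $C$ does not depend on $R$ or $T$.

*Proof.* Condition on $\mathcal F_{t^*}$. If $\gamma<1$, the windows are separated from each other and from $t^*$ by gaps of order $n$, and $\|\Phi^T\|\le e^{-cn/m}$. Their joint law is thus within $o(1)$, in expected total variation, of that of independent stationary copies. For such copies the probability is $\theta^R(1-\theta)\le1/(R+1)$, for some $\theta\in[0,1]$.

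If $\gamma=1$, the windows $-2R,\dots,0$ are equally spaced. The $R+1$ events

$$E_i=\Big\{A_i>a\ge\max_{i-R\le j<i}A_j\Big\},\qquad -R\le i\le0,$$

are disjoint. Each is the same event for a time-homogeneous Markov chain started from $x_{t_{i-R}}$.

The conditional laws of these starting points are Gaussian with covariances of order $nI_p$. Their covariances differ by $O(RT)$, and their means by $O(RT\|x_{t^*}\|/n)$. Their total variation distances are therefore at most $C(RT/n)(1+\|x_{t^*}\|/\sqrt n)$. Average over $i$ and take expectations. ∎
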